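\documentclass[11pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{times}
\usepackage{hyperref}
\usepackage[a4paper,margin=1in,footskip=0.25in]{geometry}

\newcommand{\Ball}{\mathit{Ball}}
\newcommand{\MEB}{\mathit{MEB}}
\newcommand{\Rad}{\mathit{Rad}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{A Simpler Geometric Proof for Outlier Recognition in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ding and Ye proved that a random tree of height $\lceil 2/\epsilon\rceil+1$ is likely to contain a bi-criteria approximation for minimum enclosing ball with outliers. Their proof follows the core-set analysis of B\u{a}doiu and Clarkson, which needs a structural lemma on minimum enclosing balls, a balance between two lower bounds, and the solution of a quadratic recurrence. We replace these three steps by one comparison: the minimum enclosing ball is no larger than the enclosing ball centered at one explicit point. The resulting proof relies on no outside result and keeps the height, the sample size and the success probability of the original theorem.
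\end{abstract}

\section{Introduction}

{\em Outlier recognition} asks us to separate the typical points of an unlabeled dataset from the atypical ones. When the typical points form one dense region, a natural model is the smallest ball covering all but a $\gamma$ fraction of the data. Ding and Ye~\cite{DY18} gave a randomized algorithm for this model whose running time, for fixed accuracy and confidence, is linear in the number of points and in the dimension. It grows a tree by repeatedly sampling points far from the current center. Their main theorem (Theorem~\ref{the-main} below) says that height $\lceil 2/\epsilon\rceil+1$ is enough.

The probabilistic part of that theorem is routine. The work lies in a geometric fact: one cannot add a far inlier $\lceil 2/\epsilon\rceil$ times in a row. The constant $2$ matters, because the size of the tree is exponential in its height.

\noindent\textbf{Our main contributions.} We prove this fact directly from the definition of a minimum enclosing ball. Starting from the optimal ball, we remove the chosen points in reverse order. When $j$ points remain, we try moving their center a fraction $1/(j+1)$ of the way toward the center of a ball that also covers the point just removed. This move cannot reduce the radius, and that observation alone gives the bound needed for the next removal. The proof uses no information about the points on the boundary of the ball, no duality, and no perturbation or limit. Its whole geometric content is the triangle inequality and the two displayed lines (\ref{for-key}) and (\ref{for-square}).

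\subsection{Other Related Work}
\label{sec-related}

Core-sets for minimum enclosing ball of size independent of the dimension were introduced by B\u{a}doiu, Har-Peled and Indyk~\cite{BHI02}, who also treated outliers. The work closest to ours is that of B\u{a}doiu and Clarkson~\cite{BC03}, who obtained the bound $\lceil 2/\epsilon\rceil$. Our use of the triangle inequality is theirs, and so are the thresholds $(j-1)/(j+1)$. Ding and Ye combined that analysis with two ideas of Ding and Xu: any sufficiently far point can replace the farthest one~\cite{DX11}, and outliers can be avoided by branching on a random sample~\cite{DX15}. We keep the sampling argument of~\cite{DY18}. Later treatments of the problem~\cite{D20,D23} again follow~\cite{BC03}.

The identity that we apply at the trial center is classical (Stewart's theorem). It expresses the strong convexity of the squared distance, and is a standard tool for circumcenters in spaces of nonpositive curvature. Prescribed steps of order $1/j$ are also familiar, from Frank-Wolfe and gradient methods~\cite{BC03,C10}. In particular, Goodwin and Lewis~\cite{GL26} used these two ingredients in a short analysis of a different algorithm, whose center actually moves toward a farthest point. In our proof the step is only a comparison inside the analysis, and it is directed toward another center. We are not aware of an earlier proof of the $2/\epsilon$ bound by such a comparison.

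\subsection{Preliminaries}
\label{sec-pre}

We write $\Ball(c,r)$ for the closed Euclidean ball with center $c$ and radius $r\ge 0$.

\begin{definition}[Minimum Enclosing Ball (MEB)]
For a finite nonempty set $Q\subset\mathbb{R}^d$, $\MEB(Q)$ is the ball of least radius containing $Q$, and $\Rad(Q)$ is its radius.
\end{definition}

\begin{definition}[MEB with Outliers]
Let $P\subset\mathbb{R}^d$ have $n$ points and let $\gamma\in(0,1)$. Among the subsets of $P$ with at least $(1-\gamma)n$ points, fix one, $P_{\opt}$, that minimizes $\Rad$, and put $r_{\opt}=\Rad(P_{\opt})$. The points of $P_{\opt}$ are the inliers, and the other points of $P$ are the outliers.
\end{definition}

\begin{definition}[Bi-criteria Approximation]
For $\epsilon,\delta\in(0,1)$, a ball is an $(\epsilon,\delta)$-approximation if its radius is at most $(1+\epsilon)r_{\opt}$ and it misses at most $(1+\delta)\gamma n$ points of $P$.
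\end{definition}

We assume $(1+\delta)\gamma<1$, since otherwise every ball of radius $0$ qualifies.

Section~\ref{sec-tech} recalls the algorithm, proves the theorem, and compares the proof with earlier ones. Section~\ref{sec-extension} records two by-products.

\section{The Algorithm and Analyses}
\label{sec-tech}

\subsection{Algorithm for MEB with Outliers}
\label{sec-alg}

Algorithm~\ref{alg1} is the algorithm of~\cite{DY18}. At each node it looks at slightly more far points than there are outliers, so a small sample of them probably includes an inlier. Not knowing which sampled point that is, it tries them all. The numbers $k$ and $s$ are treated as integers in~\cite{DY18}; we round them up.

\begin{algorithm}[ht]
\caption{The Random Tree of Ding and Ye}
\label{alg1}
\textbf{Input:} A set $P$ of $n$ points in $\mathbb{R}^d$, numbers $\gamma,\epsilon,\delta,\mu\in(0,1)$, and a height $h\in\mathbb{Z}^+$.\\
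\textbf{Output:} A tree $\mathbb{H}$ in which each node $v$ holds a point of $P$ and has a candidate center $c_v$.
\begin{enumerate}
\item Put $k=\lceil(1+\delta)\gamma n\rceil$ and $s=\lceil(1+\frac{1}{\delta})\ln\frac{h}{\mu}\rceil$.
\item Create a root, of height $1$, holding a uniformly random point of $P$.
\item Process every node $v$ as follows.
\begin{enumerate}[(a)]
\item Let $c_v$ be the center of the MEB of the points held on the path from the root to $v$, both ends included.
\item If $v$ has height less than $h$, let $P_v$ consist of the $k$ points of $P$ farthest from $c_v$, with ties broken arbitrarily. Draw $s$ points from $P_v$ independently and uniformly, and give $v$ one child holding each of them.
\end{enumerate}
\end{enumerate}
\end{algorithm}

A node $v$ {\em yields} an $(\epsilon,\delta)$-approximation if $c_v$ is the center of one.

\subsection{Parameter Settings and Quality Guarantee}
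\label{sec-quality}

\begin{theorem}[Ding and Ye~\cite{DY18}]
\label{the-main}
Let $h=\lceil 2/\epsilon\rceil+1$. The probability that some node of $\mathbb{H}$ yields an $(\epsilon,\delta)$-approximation is at least $(1-\mu)(1-\gamma)$.
\end{theorem}

We use two lemmas. The first is the sampling argument of~\cite{DY18}.

\begin{lemma}
\label{lem-path}
With probability at least $(1-\mu)(1-\gamma)$, some root-to-leaf path of $\mathbb{H}$ holds only inliers.
\end{lemma}
\begin{proof}
The root holds an inlier with probability at least $1-\gamma$. Walk down from it, always moving to the first child that holds an inlier. Given the walk so far, each draw at the current node is an outlier with probability at most $\gamma n/k\le 1-\frac{\delta}{1+\delta}$. So the walk gets stuck there with probability at most $e^{-s\delta/(1+\delta)}\le\mu/h$. (Drawing without replacement would only lower this probability.) A union bound over the $h-1$ steps finishes the proof.\qed
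\end{proof}

The second lemma says how much the radius must drop when a far point is removed.

\begin{lemma}
\label{lem-remove}
Let $j\ge1$ and $R\ge0$. Suppose that $\MEB(Q)=\Ball(c,r)$ and $\|p-c\|>R$. Then
\[
\Rad(Q\cup\{p\})\le\frac{j}{j+2}\,R
\quad\Longrightarrow\quad
r<\frac{j-1}{j+1}\,R .
\]
\end{lemma}
\begin{proof}
Write $R=(j+2)u$, and let $\Ball(o,ju)$ cover $Q\cup\{p\}$. Then $\|o-c\|\ge\|p-c\|-\|p-o\|>2u$.

Try the center $z=\frac{jc+o}{j+1}$. As $r$ is the least enclosing radius, the point $q\in Q$ farthest from $z$ has $\|q-z\|\ge r$. Hence
\begin{equation}
\label{for-key}
(j+1)r^2\le(j+1)\|q-z\|^2=j\|q-c\|^2+\|q-o\|^2-\frac{j}{j+1}\|o-c\|^2 .
\end{equation}
(With $c$ as the origin, both sides of the equality expand to $(j+1)\|q\|^2-2\langle q,o\rangle+\frac{\|o\|^2}{j+1}$.) Substituting $\|q-c\|\le r$, $\|q-o\|\le ju$ and $\|o-c\|>2u$ gives
\begin{equation}
\label{for-square}
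r^2<\Big(j^2-\frac{4j}{j+1}\Big)u^2\le\Big(j-\frac{2}{j+1}\Big)^2u^2=\Big(\frac{j-1}{j+1}\,R\Big)^2 ,
\end{equation}
as claimed.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the-main}]
Put $m=h-1=\lceil2/\epsilon\rceil$ and $R=(1+\epsilon)r_{\opt}$. By Lemma~\ref{lem-path}, it suffices to find the desired node on a root-to-leaf path $v_1,\dots,v_{m+1}$ holding inliers $p_1,\dots,p_{m+1}$. Let $\Ball(c_j,r_j)=\MEB(\{p_1,\dots,p_j\})$, so that $c_j=c_{v_j}$. Since $\epsilon\ge 2/m$,
\[
r_{m+1}\le r_{\opt}=\frac{R}{1+\epsilon}\le\frac{m}{m+2}\,R .
\]
If $\|p_{j+1}-c_j\|>R$ for every $j\le m$, then Lemma~\ref{lem-remove} with $j=m,m-1,\dots,1$ gives in turn $r_j<\frac{j-1}{j+1}R$. The last of these reads $r_1<0$, which is absurd.

So $\|p_{j+1}-c_j\|\le R$ for some $j\le m$. As $p_{j+1}$ is one of the $k$ points farthest from $c_j$, the ball $\Ball(c_j,R)$ misses at most $k-1<(1+\delta)\gamma n$ points of $P$. Thus $v_j$ yields an $(\epsilon,\delta)$-approximation.\qed
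\end{proof}

\subsection{Comparisons with Existing Proofs}
\label{sec-compare}

In the notation above, the proofs in~\cite{BC03,DY18}, and their variants in~\cite{D20,D23}, have three geometric steps.
\begin{enumerate}[(i)]
\item They invoke the {\em stability inequality}: if $\MEB(Q)=\Ball(c,r)$ and $Q\subset\Ball(o,\rho)$, then $r^2+\|o-c\|^2\le\rho^2$. It comes from a separate lemma, that every closed half-space containing $c$ contains a point of $Q$ at distance $r$ from $c$~\cite{BHI02}. The recent self-contained proof in~\cite[Lemma~2.1]{GHM26} instead shows by perturbation that $c$ is a convex combination of such points, and then averages over them.
\item They bound $r_{j+1}$ from below by both $R-K$ and $(r_j^2+K^2)^{1/2}$, where $K=\|c_{j+1}-c_j\|$, and determine the worst $K$.
\item They solve the resulting recurrence $\lambda_{j+1}\ge(1+\lambda_j^2)/2$ for $\lambda_j=r_j/R$.
\end{enumerate}

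Lemma~\ref{lem-remove} replaces all three. An induction along the path remains, but it involves no further calculation, because the conclusion for $j$ is the hypothesis for $j-1$.

The shortest proof of (i) that we know is the folklore one by strong convexity: test all the centers $(1-t)c+to$ and let $t\to0$. Even with that shortcut, the classical route needs the computation (\ref{for-key}) for a variable $t$, then a limit, and then (ii) and (iii). Our saving comes from the fact that the full stability inequality is unnecessary, and we never derive it. In Lemma~\ref{lem-remove}, a general weight $t\in(0,1)$ would give $r^2<(j^2-4(1-t))u^2$. For $t=1/(j+1)$, the term $4(1-t)$ is exactly the cross term of the square in (\ref{for-square}), so this one test already gives the next threshold.

There is also a dual route, through the Frank-Wolfe analysis of Clarkson~\cite{C10}. It requires the dual formulation of MEB, and the core-set size it gives is slightly above $4/\epsilon$ (see~\cite[Section~2.1]{D20}), which is too large for Theorem~\ref{the-main}.

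\section{Extensions for Approximate Centers and Curved Spaces}
\label{sec-extension}

Since the proof uses so little about the MEB, it adapts directly to two other settings.

\noindent\textbf{Approximate centers.} Theorem~\ref{the-main} holds, with the same height, if each $c_v$ is only required to satisfy
\[
\max_{q\in Q}\|q-c_v\|^2\le\Big(1+\frac{4}{h^5}\Big)\Rad(Q)^2 ,
\]
where $Q$ is the set of points on the path to $v$. To see this, let $c$ be such a center in Lemma~\ref{lem-remove}, keep $r=\Rad(Q)$, and recall that only $j\le h-1$ is used. The one estimate affected is $\|q-c\|\le r$. As $r\le ju$, the first bound in (\ref{for-square}) grows by at most
\[
\frac{4jr^2}{h^5}\le\frac{4j^3u^2}{h^5}\le\frac{4u^2}{(j+1)^2},
\]
which is the slack in the second inequality of (\ref{for-square}). The rest of the proof is the same, with $c_j=c_{v_j}$ and $r_j=\Rad(\{p_1,\dots,p_j\})$. Ding~\cite{D20} allows coarser centers at the price of more rounds.

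\noindent\textbf{Curved spaces.} A Hadamard space is a complete geodesic metric space in which the point $z$ at fraction $t$ of a geodesic from $c$ to $o$ always satisfies
\[
\mathrm{dist}(q,z)^2\le(1-t)\,\mathrm{dist}(q,c)^2+t\,\mathrm{dist}(q,o)^2-t(1-t)\,\mathrm{dist}(c,o)^2 .
\]
Every finite nonempty subset of such a space has a unique MEB~\cite[II.2.7]{BH99}. We used the equality in (\ref{for-key}) only as an upper bound, and that bound is the case $t=1/(j+1)$ of this inequality. So Theorem~\ref{the-main} holds in every Hadamard space, including hyperbolic spaces and complete metric trees.

\section{Conclusion}

We have proved the quality guarantee of Ding and Ye with its original parameters, using a union bound and one trial center for each level of the tree. The only facts needed about a minimum enclosing ball are that it encloses the points and that no smaller ball does.

\end{document}
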